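# The Limits of Convex Lifting in Blind Calibration for Gaussian Sensing Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Blind calibration can be posed as a non-convex problem in the signal and the gains, or lifted to a convex problem in their outer product. We determine how many measurements lifting requires. The task is exact recovery of an arbitrary signal in $\mathbb R^n$ and of $m$ gains with relative deviation at most $\rho$, from $p$ noiseless Gaussian snapshots. We allow any convex penalty on the lifted matrix that is independent of the sensing matrices and the data. For $p=2$ and any number of sensors, every such penalty has an instance with success probability exponentially small in $\rho n$. For $p\ge3$ and large $m,n$, the best penalty needs $mp\asymp n(1+\rho\,m^{2/p})$, and an explicit weighted nuclear norm attains this rate. By contrast, the non-convex problem is exact once $mp\ge n+m-1$. For norms and $p\geq 3$, the lower bound also holds on random instances.**

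## 1 Introduction

An array of sensors with unknown gains can be calibrated without training signals, by observing one unknown input through several random operators. Cambareri and Jacques [1] model this as

$$y_l=\mathrm{diag}(d)\,A_l\,x,\qquad l\in[p], \tag{1}$$

where $x\in\mathbb R^n\setminus\{0\}$ is arbitrary and, for a known $\rho\in(0,1)$,

$$d\in\mathcal C_\rho:=\{\gamma\in\mathbb R^m:\ \mathbf 1^\top\gamma=m,\ \|\gamma-\mathbf 1\|_\infty\le\rho\}.$$

We take the rows $a_{i,l}^\top$ of $A_l\in\mathbb R^{m\times n}$ to be i.i.d. standard Gaussian, as in the imaging experiment of [1].

It is shown in [1] that projected gradient descent recovers $(x,d)$ for small $\rho$. The sample complexity was reduced in [2] to $m+n$ times a squared logarithm; related guarantees appear in [3, 4]. The competing approach is *lifting* [5, 6], which recovers $xd^\top$ by convex minimisation. Its guarantee in [5] has the same order up to logarithms. Accordingly, the advantage over lifting claimed in [1, 2] is computational.

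We ask how far this claim can be strengthened. All the guarantees above require $p$ to grow at least logarithmically with $m$, whereas the imaging experiment of [1] uses $p=4$. For fixed $p$ and $\rho$ we prove a separation in the number of sensors, valid for *every* data-independent convex penalty, and we find its exact order (Table 1).

| Problem | $p=2$ | $p=3$ | fixed $p\ge4$ |
|---|---|---|---|
| Non-convex (known) | $n-1$ | $\lceil (n-1)/2\rceil$ | $\lceil (n-1)/(p-1)\rceil$ |
| Best convex penalty | no $m$ suffices | $\Theta(n^3)$ | $\Theta(n^{p/(p-2)})$ |
| Nuclear norm | no $m$ suffices | $\Omega(n^{9/2})$ | $\Omega(n^{p/(p-2)})$ |

Table 1: Number of sensors $m$ at which each fixed instance is the unique minimiser with probability at least $0.99$, for fixed $\rho$ and $n\to\infty$.

The closest negative result is due to Krahmer and Stöger [7]. They use rank-one matrices in the kernel of the sensing operator to show that nuclear norm minimisation can be badly conditioned. Such kernel elements also drive our bounds, which concern failure without noise and arbitrary penalties. Comparing a convex penalty with an atomic norm is an idea found in [8], where it is used for uniform recovery under restricted isometry conditions. Barriers for classes of convex penalties in other models are given in [9, 10]. Weighting the nuclear norm by a prior subspace is also known [11]. Our contribution there is the choice of weight and its optimality, up to constants, among all convex penalties.

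## 2 Convex Approaches by Lifting

The non-convex problem of [1, 2] is

$$\min_{\xi\in\mathbb R^n,\ \gamma\in\mathcal C_\rho}\ \sum_{l=1}^p\|\mathrm{diag}(\gamma)A_l\xi-y_l\|_2^2. \tag{2}$$

Writing $X_i$ for the $i$-th column of $X$, its lifted counterparts are

$$\min_{X\in\mathbb R^{n\times m}}R(X)\quad\text{subject to}\quad a_{i,l}^\top X_i=y_{i,l},\quad i\in[m],\ l\in[p]. \tag{3}$$

A *penalty* is any convex function $R:\mathbb R^{n\times m}\to\mathbb R\cup\{+\infty\}$. It may depend on $n,m,p,\rho$, encode convex constraints, and be intractable. It may not depend on the $A_l$ or the $y_l$. Let $\mathrm P_R(x,d)$ be the probability that $xd^\top$ is the unique minimiser of (3). Throughout, $C,c>0$ are absolute constants and $\|\cdot\|$ is the spectral norm.

The geometry of both problems is governed by the subspaces $\mathcal E_i:=\mathrm{span}\{a_{i,l}:l\in[p]\}$. A matrix $Y$ is orthogonal to all feasible directions of (3) exactly when $Y_i\in\mathcal E_i$ for all $i$. We call such a matrix *admissible*.

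Apply to the $p$ sensing vectors of sensor $i$ an orthogonal mixing that sends $(a_{i,l}^\top x)_l$ to the first axis. For $\|x\|_2=1$ this gives

$$\mathcal E_i=\mathrm{span}\{r_ix+g_i\}+\mathrm{range}(H_i). \tag{4}$$

Here $r_i^2\sim\chi^2_p$, the vector $g_i$ and the $p-1$ columns of $H_i$ are standard Gaussian in $x^\perp$, and all are independent.

A zero residual in (2) forces $H_i^\top\xi=0$ for all $i$. If $m(p-1)\ge n-1$, this almost surely gives $\xi\in\mathbb Rx$, so $(x,d)$ is the only minimiser of (2). This is the known linearisation of blind calibration [12, 3], which also finds the minimiser in polynomial time. It uses the data as coefficients, so it is not of the form (3).

For $p<n$, let $\theta_i$ be the angle between $x$ and $\mathcal E_i^\perp$. A small angle means that sensor $i$ barely responds to $x$. The angles are independent, and $\tan^2\theta_i$ is distributed as a ratio $\chi_p^2/\chi^2_{n-p}$ of independent variables. Thus

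$$\Phi(s):=\mathbb P[\sin^2\theta_i\ge s]$$

is the survival function of the $\mathrm{Beta}(\frac p2,\frac{n-p}2)$ law. The projection of $x$ on $\mathcal E_i^\perp$ is a multiple of

$$z_i:=x+\|x\|_2\tan\theta_i\,\zeta_i, \tag{5}$$

where, by rotation invariance, $\zeta_i$ is uniform on the unit sphere of $x^\perp$ and independent of $\theta_i$.

Our results are expressed through

$$\lambda:=\frac{p\,m^{1-2/p}}{\rho\,n}.$$

This is the ratio of $(p/n)\,m^{-2/p}$, the order of the smallest $\theta_i^2$, to $\rho/m$, which turns out to be the least that a penalty can tolerate.

## 3 Recovery Limits and Guarantees

We first quantify how likely it is that some sensor is weak. Proofs are in the Appendix.

**Proposition 1** (Weakest Sensor). *For $2\le p\le n/4$ and $s\in[0,\infty]^m$,*

$$\mathbb P\big[\tan^2\theta_i\ge s_i\ \text{for all } i\big]\le \frac{44\,p}{n\,\|s\|_{p/2}}.$$

A penalty might try to avoid weak sensors by treating the gains unequally, or by being non-smooth. Our main result shows that no such device works on all instances.

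**Theorem 1** (Lower Bound for Every Penalty). *Let $2\le p\le n-2$. Every penalty $R$ satisfies*

$$\inf_{x\ne0,\ d\in\mathcal C_\rho}\mathrm P_R(x,d)\ \le\ \Phi\Big(\frac{\rho}{2(1+\rho)m}\Big)^m\ \le\ 176\,\lambda. \tag{6}$$

*For $p=2$ and every $m$, some instance has $\mathrm P_R(x,d)\le e^{-\rho(n-2)/8}$.*

The bad instance in Theorem 1 depends on $R$. For norms, one distribution of instances defeats all of them. Draw $x\sim\mathcal N(0,I_n)$ and, independently, $d_i=1+\rho v_i/3$, where the $v_i$ are i.i.d. with density proportional to $e^{-1/(1-v^2)}$ on $(-1,1)$. After rescaling to unit mean, these gains lie in $\mathcal C_\rho$.

**Theorem 2** (Failure on Typical Instances). *Let $R$ be any norm on $\mathbb R^{n\times m}$, and draw $(x,d)$ as above. If $p\ge3$, then $xd^\top$ minimises (3) with probability at most $C\lambda^{1/10}$. If $p=2$, this probability is at most $C_\alpha\big(m^\alpha/(\rho n)\big)^{1/10}$ for every $\alpha\in(0,1)$, where $C_\alpha$ depends only on $\alpha$.*

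These bounds are matched, for $p\ge3$, by a semidefinite program. With $P:=\mathbf 1\mathbf 1^\top/m$, define

$$R_\rho(X):=\|XM\|_*,\qquad M:=P+\sqrt{2/\rho}\,(I_m-P).$$

**Theorem 3** (An Optimal Penalty). *Let $p\ge3$ and $mp\ge Cn$. For every $x\neq0$ and $d\in\mathcal C_\rho$,*

$$\mathrm P_{R_\rho}(x,d)\ \ge\ 1-(C/\lambda)^{p/2}-C\big(m^{-1/4}+e^{-cn}\big).$$

**Corollary 1** (Sample Complexity of Lifting). *Let $p\ge3$ and $m,n\ge C$.*

1. *If $mp\ge Cn(1+\rho m^{2/p})$, then $\mathrm P_{R_\rho}(x,d)\ge0.99$ for every instance.*
2. *If $mp\le cn(1+\rho m^{2/p})$, then every penalty has an instance with $\mathrm P_R(x,d)\le0.01$.*

The first claim follows from Theorem 3. In the second, either $\lambda\le2c$ and Theorem 1 applies, or $mp<n$. In the latter case take $d=\mathbf 1$ and a Gaussian $x$. The law of $x$ given the data has no atoms, so every decoder fails almost surely.

Finally, the weight $M$ matters even when $\rho$ is fixed. With three snapshots it saves a power of $n$.

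**Proposition 2** (Suboptimality of the Nuclear Norm). *Let $p=3$, $n\to\infty$ and $m=o(n^{9/2})$. Then $\mathrm P_{\|\cdot\|_*}(x,d)\to0$ for every sequence of instances.*

## 4 Examples

**Phase Transition:** For fixed $p\ge3$, Corollary 1 places the transition of the best penalty at $m\asymp n+(\rho n)^{p/(p-2)}$, with constants depending on $p$. Lifting therefore matches the order of (2) exactly when $\rho\lesssim n^{-2/p}$, that is, when the array is almost calibrated already. For $m=n$ and fixed $\rho$, the best penalty needs $(2+o(1))\log n/\log\log n$ snapshots, while (2) needs two.

**An Imaging System:** The experiment in [1] has $m=n=4096$, $p=4$ and $\rho=1/2$, and gradient descent recovers its test image to about $-147$ dB. For these dimensions $\Phi(s)=(1-s)^{2046}(1+2046s)$, and the middle term of (6) is below $2\cdot10^{-6}$. Thus every penalty has an instance of this size that it recovers with probability below $2\cdot10^{-6}$.

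## 5 Conclusion

For Gaussian sensing with few snapshots, the advantage of the non-convex formulation over data-independent lifting extends from computation to sample complexity, and Corollary 1 gives its order. The results concern exact recovery of both signal and gains. They do not bound the size of the error when (3) fails, nor do they address the convergence of gradient descent. We leave open whether the exponent $9/2$ is sharp, and whether Theorem 2 extends from norms to all penalties.

## Appendix

### A. Proof of Proposition 1

Put $u_i:=ns_i/(4p)$. Since $n\geq 8$, we have $\mathbb E[1/\chi^2_{n-p}]=1/(n-p-2)\le2/n$. We split the indices into two groups.

*Indices with $u_i>1$.* Markov's inequality gives $\mathbb P[\tan^2\theta_i\ge s_i]\le1/(2u_i)$. A product of numbers exceeding $2$ is at least their sum. So this group contributes a factor of at most $1/\sum_{u_i>1}2u_i$.

*Indices with $u_i\le1$.* Markov's inequality gives $\mathbb P[\chi^2_{n-p}\ge n/4]\ge1/2$. Using $\Gamma(a+1)\le a^a$ for $a\ge1$,

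$$\mathbb P[\tan^2\theta_i<s_i]\ge\tfrac12\mathbb P[\chi_p^2<u_ip]\ge\frac{e^{-p/2}(u_ip/2)^{p/2}}{2\,\Gamma(p/2+1)}\ge\tfrac12(u_i/e)^{p/2}.$$

If $U$ is the $\ell_{p/2}$ norm of this group, it contributes at most $\exp(-\frac12(U/e)^{p/2})\le2e/U$.

One of the two groups has $\ell_{p/2}$ norm at least $\frac12\|u\|_{p/2}$. The probability is therefore at most $4e/\|u\|_{p/2}$, and $16e<44$. ∎

### B. Proof of Theorem 1

*Step 1: choice of the instance.* Let $\kappa:=1+\rho$ and $q>1$. Define

$$\mathcal G:=\{\gamma\in(0,\infty)^m:\max_i\gamma_i\le\kappa\min_i\gamma_i\},$$

$$\mathcal S:=\{\xi\gamma^\top:\ \|\xi\|_2=1,\ \gamma\in\mathcal G,\ \|\gamma\|_q=1\}.$$

Dividing $\gamma\in\mathcal G$ by its mean gives entries in $[1/\kappa,\kappa]$, hence a vector of $\mathcal C_\rho$. So every non-zero multiple of an element of $\mathcal S$ is an instance. The set $\mathcal S$ is compact and symmetric, and it spans $\mathbb R^{n\times m}$. Thus $\mathcal K:=\mathrm{conv}\,\mathcal S$ has $0$ in its interior.

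Since $p<n$, the feasible set of (3) is an affine space of positive dimension. If $R=+\infty$ at some instance, that instance is never the unique minimiser, and we are done. Otherwise $R$ is finite on every multiple of $\mathcal K$, hence finite everywhere and continuous.

Choose $X^0=\xi\gamma^\top$ maximising $R$ on $\mathcal S$. By convexity it also maximises $R$ on $\mathcal K$. This choice does not depend on the sensing matrices.

*Step 2: recovery yields a certificate.* Suppose that $X^0$ is the unique minimiser for its own measurements. The feasible set then meets $\mathcal K$ only at $X^0$, so it misses the interior of $\mathcal K$. By separation, there is an admissible $Y$ with

$$\langle Y,X\rangle\le\langle Y,X^0\rangle=1\qquad\text{for all }X\in\mathcal K.$$

Hence $\|Y\gamma'\|_2\le\|\gamma'\|_q$ for all $\gamma'\in\mathcal G$. As $\xi^\top Y\gamma=1$, it follows that $Y\gamma=\xi$.

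*Step 3: lowering one gain.* Let $t_i:=\gamma_i-\|\gamma\|_\infty/\kappa\ge0$. For $0\le t\le t_i$ we have $\gamma-te_i\in\mathcal G$, so

$$\|\xi-tY_i\|_2\le\|\gamma-te_i\|_q\le1,$$

with equality at $t=0$. Suppose $t_i>0$. Comparing derivatives at $t=0$ gives $\xi^\top Y_i\ge\gamma_i^{q-1}$. Taking $t=t_i$ gives $t_i\|Y_i\|_2^2\le2\,\xi^\top Y_i$. Since $Y_i\in\mathcal E_i$,

$$\sin^2\theta_i\ \ge\ \frac{(\xi^\top Y_i)^2}{\|Y_i\|_2^2}\ \ge\ \tfrac12t_i\gamma_i^{q-1}=:s_i.$$

The bound $\sin^2\theta_i\ge s_i$ is trivial if $t_i=0$. By Hölder's inequality and $\|\gamma\|_\infty\le1$,

$$\sum_is_i=\frac12\Big(1-\frac{\|\gamma\|_\infty}{\kappa}\sum_i\gamma_i^{q-1}\Big)\ge\frac12\Big(1-\frac{m^{1/q}}\kappa\Big).$$

*Step 4: the probability.* The $s_i$ are deterministic and the angles are independent. Both Beta parameters are at least $1$, so the Beta density is log-concave, and hence so is $\Phi$. The success probability is therefore at most

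$$\prod_i\Phi(s_i)\le\Phi\Big(\frac1m\sum_is_i\Big)^m.$$

Letting $q\to\infty$ proves the first inequality in (6). The second follows from $\tan\theta_i\geq\sin\theta_i$ and Proposition 1 with all thresholds equal to $\rho/(4m)$; it is trivial when $p>n/4$.

For $p=2$ we have $\Phi(s)=(1-s)^{(n-2)/2}$, and a large finite $q$ gives $\sum_i s_i\ge\rho/4$. This proves the last claim. ∎

### C. Proof of Theorem 2

We use two standard facts.

**(a)** A convex function $\phi$ has a second-order Taylor expansion almost everywhere. The resulting Hessian is the absolutely continuous part of its distributional Hessian, which is a positive semidefinite measure [13, Ch. 6]. Hence, if $\phi$ is Lipschitz and $\pi$ is a Gaussian or a smooth compactly supported density, integration by parts gives

$$\mathbb E_\pi\Delta\phi\le-\mathbb E_\pi\langle\nabla\phi,\nabla\log\pi\rangle.$$

**(b)** For a norm $\phi$ and a log-concave random vector $Z$, we have $\mathbb P[\phi(Z)\le\epsilon\,\mathbb E\phi(Z)]\le C\epsilon$ for all $\epsilon>0$ [14, 15].

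Fix $\epsilon\in(0,\frac12]$. We may assume $p\le n/4$, since otherwise the claim is trivial. Let $q:=3$ if $p\ge3$, and $q:=2/(1-\alpha)$ if $p=2$. Define conjugate exponents by $1/r=1/2+1/q$ and $1/r'=1/2-1/q$.

*Step 1: a second-order condition.* The function $F(x,d):=R(xd^\top)$ is a norm in each argument. It is the supremum of $x^\top Yd$ over the dual unit ball, so it becomes convex after adding a quadratic. By (a), it almost surely has a second-order expansion at the random point $(x,d)$.

Write $F_i$ and $F_{ii}$ for its derivatives in $d_i$, $F_{xx}\succeq0$ for its Hessian in $x$, and $c_i\in\mathbb R^n$ for the mixed derivative in $x$ and $d_i$. Homogeneity in $x$ gives $F_{xx}x=0$ and $x^\top c_i=F_i$.

If $xd^\top$ minimises (3), then $R$ has an admissible subgradient $Y$ there. The function $F(\xi,\gamma)-\xi^\top Y\gamma$ is non-negative and vanishes at $(x,d)$, so its Hessian at that point is positive semidefinite. Restrict this Hessian to the span of $(z_i,0)$ and $(0,e_i)$, with $z_i$ from (5). Since $z_i^\top Y_i=0$, non-negativity of the determinant reads

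$$\big(F_i+\|x\|_2\tan\theta_i\,\zeta_i^\top c_i\big)^2\le\|x\|_2^2\tan^2\theta_i\,(\zeta_i^\top F_{xx}\zeta_i)\,F_{ii}. \tag{7}$$

*Step 2: curvature in the signal.* For fixed $d$, fact (a) gives $\mathbb E_x\mathrm{tr}F_{xx}\le\mathbb E_x\langle x,\nabla_xF\rangle=\mathbb E_xF$. By (b) and Markov's inequality, with probability at least $1-C\epsilon$,

$$\mathrm{tr}F_{xx}\le\epsilon^{-2}F,\qquad\|x\|_2^2\le n/\epsilon. \tag{8}$$

*Step 3: curvature in the gains.* Fix $x$ and put $\phi:=F(x,\cdot)$ and $D:=m^{1/r'}\|\nabla\phi\|_r$. Then $D\ge\|\nabla\phi\|_1\ge\phi/2$, because $\phi=\langle d,\nabla\phi\rangle$.

For $L>0$, let $\phi_L$ be the support function of the set of $w$ in the dual unit ball of $\phi$ with $m^{1/r'}\|w\|_r\le L$. It is convex and equals $\phi$ on $\{D\le L\}$. The two Hessians therefore agree at almost every point of this set, by the Lebesgue density theorem.

The logarithmic derivative of the density of $v_i$ has finite moments of all orders. With $\pi$ the density of $d$, fact (a) and Hölder's inequality give

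$$\mathbb E[\Delta\phi;\ D\le L]\le\mathbb E\Delta\phi_L\le Lm^{-1/r'}\,\mathbb E\|\nabla\log\pi\|_{r'}\le C_qL/\rho.$$

Put $L_0:=\epsilon\,\mathbb E\phi/2$. Summing over dyadic ranges of $D$ yields

$$\mathbb E[\Delta\phi/D^2;\ D\ge L_0]\le4C_q/(\rho L_0).$$

By (b) and Markov's inequality, $\epsilon\,\mathbb E\phi\le\phi\le\mathbb E\phi/\epsilon$ with probability at least $1-C\epsilon$, and in that case $D\ge L_0$. One more application of Markov's inequality shows that, with probability at least $1-C\epsilon$,

$$\frac{D^2}{\phi\,\Delta\phi}\ge c_q\,\epsilon^3\rho. \tag{9}$$

*Step 4: some sensor violates (7).* Fix $(x,d)$ satisfying (8) and (9). Set

$$s_i:=\frac{\epsilon^6F_i^2}{2FF_{ii}},$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. If all $s_i$ are finite, Hölder's inequality gives $\|\nabla\phi\|_r^2\le\|(F_i^2/F_{ii})_i\|_{q/2}\,\Delta\phi$. In either case, (9) implies

$$\|s\|_{q/2}\ge\tfrac12c_q\,\epsilon^9\rho\,m^{2/q-1}.$$

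For $p\ge3$ use $\|s\|_{p/2}\ge m^{2/p-2/3}\|s\|_{3/2}$, and put $\lambda':=\lambda$. For $p=2$ use $\|s\|_1\ge\|s\|_{q/2}$, and put $\lambda':=m^\alpha/(\rho n)$. By Proposition 1, some $i$ has $\tan^2\theta_i<s_i$, except with probability $C_q'\epsilon^{-9}\lambda'$.

Condition on the angles and take the first such $i$. The vector $\zeta_i$ is still uniform, and $\zeta_i^\top c_i$ is either zero or has a symmetric unimodal density. So the left side of (7) is at least $\epsilon^2F_i^2$, except with probability $\epsilon/(1-\epsilon)$. Also $\zeta_i^\top F_{xx}\zeta_i\le\mathrm{tr}F_{xx}/(\epsilon(n-1))$, except with probability $\epsilon$. By (8), the right side of (7) is then at most

$$2\epsilon^{-4}\tan^2\theta_i\,FF_{ii}<\epsilon^2F_i^2.$$

Thus (7) fails, and the success probability is at most $C\epsilon+C_q'\epsilon^{-9}\lambda'$. Take $\epsilon=(\lambda')^{1/10}$; the claim is trivial if this exceeds $1/2$. ∎

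### D. Proof of Theorem 3

We use the following facts. Let $G$ be an $N\times k$ standard Gaussian matrix.

- If $k\ge N$, its singular values lie within $\sqrt N+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ [16, Cor. 5.35].
- For fixed $\tau$, $\|G\,\mathrm{diag}(\tau)\|\le\|\tau\|_2+(\sqrt N+t)\|\tau\|_\infty$, except with probability $e^{-t^2/2}$ [17, Props. 10.1, 10.3].
- Independent centred variables satisfy $\mathbb E|\sum_i Z_i|^{5/4}\le2\sum_i\mathbb E|Z_i|^{5/4}$ [18].

Let $K$ be a large absolute constant with $mp\ge Kn$, and put $\epsilon:=K\rho n/(mp)$. We may assume $\epsilon<1$ and $n\ge2$, since otherwise the claim is trivial. We normalise $\|x\|_2=1$.

*Step 1: a sufficient condition.* Write $d=\mathbf 1+\omega$ and $\beta:=2/\rho$. Define

$$\nu:=\|Md\|_2=(m+\beta\|\omega\|_2^2)^{1/2},\qquad\psi:=M^2d/\nu=(\mathbf 1+\beta\omega)/\nu.$$

Since $\beta\|\omega\|_\infty\le2$ and $\beta\ge2$,

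$$\|\psi\|_\infty\le\frac3{\sqrt m},\qquad\frac{\|\psi\|_2^2}\beta=\frac{m+\beta^2\|\omega\|_2^2}{\beta m+\beta^2\|\omega\|_2^2}\le\frac5{\beta+4}\le\frac56. \tag{10}$$

It suffices to find an admissible $Y=x\psi^\top+W$ with

$$W^\top x=0,\qquad Wd=0,\qquad\|WM^{-1}\|<1.$$

Indeed, the top singular value of $YM^{-1}$ is then $1$ and is simple, with singular vectors $x$ and $Md/\nu$. Every feasible $X$ satisfies

$$\|XM\|_*\ge\langle YM^{-1},XM\rangle=\langle Y,xd^\top\rangle=\nu=R_\rho(xd^\top).$$

Equality forces $XM=x(Md)^\top$, that is, $X=xd^\top$.

*Step 2: construction.* With the notation of (4), let $\tau_i:=\psi_i/r_i$ and let $U$ have columns $\tau_ig_i$. The set $S:=\{i:d_i\ge1/2\}$ has at least $m/3$ elements, because $d$ has mean $1$ and entries at most $2$. Thus $H:=[H_i]_{i\in S}$ has $k\ge2mp/9\ge16n$ columns, and almost surely maps onto $x^\perp$.

Put $\mu:=-H^\dagger Ud$, with blocks $\mu_i\in\mathbb R^{p-1}$. Let $V_i:=H_i\mu_i/d_i$ for $i\in S$, and $V_i:=0$ otherwise. Then $W:=U+V$ makes $Y$ admissible and satisfies $W^\top x=0$ and $Wd=0$.

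*Step 3: bounds on $U$.* By Chernoff's bound, all $r_i^2\ge\epsilon p$, except with probability $m(e\epsilon)^{p/2}$. In that case

$$n\|\tau\|_\infty^2/\beta\le9/(2K).$$

For $p\ge3$ we have $\mathbb Er_i^{-2}=1/(p-2)$ and $\mathbb Er_i^{-5/2}\le Cp^{-5/4}$. The moment inequality above shows that

$$\|\tau\|_2^2\le\frac{\|\psi\|_2^2}{p-2}+\frac1{4p},$$

except with probability $Cm^{-1/4}$. By (10), this gives $\|\tau\|_2^2/\beta\le7/8$ and $\|\tau\|_2^2\le28/p$. Conditionally on such $\tau$, except with probability $3e^{-n/2}$,

$$\frac{\|U\|}{\sqrt\beta}\le\sqrt{7/8}+\frac C{\sqrt K},\qquad\|U\mathbf 1\|_2+\|Ud\|_2\le C\sqrt{n/p}.$$

*Step 4: bounds on $V$.* Except with probability $2e^{-n/2}$, the condition number of $H$ is at most $3$. Hence

$$\|H\|\,\|\mu\|_2\le3\|Ud\|_2\le C\sqrt{n/p}.$$

The matrix $H$ is independent of $U$, and its law is invariant under right rotations. So $\mu/\|\mu\|_2$ is distributed as a normalised standard Gaussian vector in $\mathbb R^k$. Moreover,

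$$\mathbb P[\chi^2_{p-1}\ge p/\epsilon]\le(\epsilon^{-1}e^{1-1/\epsilon})^{p/2}\le(e\epsilon)^{p/2},\qquad\mathbb P[\chi_k^2\le k/2]\le e^{-k/16}.$$

Therefore $\max_i\|\mu_i\|_2^2\le9\|\mu\|_2^2/(\epsilon m)$, except with probability $m(e\epsilon)^{p/2}+e^{-n}$. For any $a\in\mathbb R^m$ we have $Va=H(a_i\mu_i/d_i)_{i\in S}$. It follows that

$$\frac{\|V\|}{\sqrt\beta}\le\frac{2\|H\|\max_i\|\mu_i\|_2}{\sqrt\beta}\le\frac C{\sqrt K},\qquad\|V\mathbf 1\|_2\le2\|H\|\,\|\mu\|_2\le C\sqrt{n/p}.$$

*Step 5: conclusion.* Since $M^{-1}=P+\beta^{-1/2}(I_m-P)$ and $mp\ge Kn$,

$$\|WM^{-1}\|\le\frac{\|W\mathbf 1\|_2}{\sqrt m}+\frac{\|W\|}{\sqrt\beta}\le\sqrt{7/8}+\frac C{\sqrt K}<1$$

for $K$ large enough. As $m(e\epsilon)^{p/2}=(eK/\lambda)^{p/2}$, the exceptional probabilities sum to the stated bound. ∎

### E. Proof of Proposition 2

Rescale so that $\|x\|_2=\|d\|_2=1$, which gives $d_i^2\le4/m$. Put $N:=n-1$ and $\vartheta:=nm^{-1/3}$, so that $\sqrt n\,\vartheta\to\infty$. Let $t_i:=d_i\cot\theta_i$, and let $t_j$ be the largest of these. Since $\|(d_i^2)_i\|_{3/2}\ge m^{-1/3}$, Proposition 1 gives

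$$\mathbb P[t_j^2\le u]\le132\,u/\vartheta. \tag{11}$$

If $xd^\top$ is a minimiser, there is an admissible subgradient $xd^\top+W$ with $W^\top x=0$ and $\|W\|\le1$. Admissibility means that

$$W_i=-t_i\zeta_i+w_i,\qquad w_i\in\mathcal L_i:=\mathcal E_i\cap x^\perp.$$

The plane $\mathcal L_i$ is orthogonal to $\zeta_i$. The pair $(\zeta_i,\mathcal L_i)$ is rotation invariant in $x^\perp$ and independent of $\theta_i$.

In particular, recovery forces $t_j\le1$. By (11) this settles any subsequence with $\vartheta\to\infty$, so we may assume that $\vartheta$ is bounded.

The law of $\theta_i$ gives $\sum_i\mathbb P[t_i^2>u]\le C(\vartheta/u)^{3/2}$. Hence $\sum_i\mathbb E[t_i^2;\,t_i>1]$ and $\sum_i\mathbb E[t_i^4;\,t_i\le1]$ are bounded. The sum $T:=\sum_it_i^2$ has mean $n-3$. By the inequalities of Markov and Chebyshev, $T=N+O_{\mathbb P}(1)$, where $O_{\mathbb P}(1)$ denotes a term bounded in probability.

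Now $\|W\|_F^2\le N$ and $\|W^\top\zeta_j\|_2\le1$. Minimising over each $w_i$ gives

$$N+\sqrt N\ge\sum_i\big(\|W_i\|_2^2+\sqrt N\langle W_i,\zeta_j\rangle^2\big)\ge T+\sqrt N\,t_j^2+\sum_{i\ne j}t_i^2Z_i, \tag{12}$$

where

$$Z_i:=\frac{\sqrt N\,a_i}{1+\sqrt N\,b_i},\qquad a_i:=\langle\zeta_i,\zeta_j\rangle^2,\qquad b_i:=\|P_{\mathcal L_i}\zeta_j\|_2^2.$$

Given the angles and $\zeta_j$, the $Z_i$ are independent. The moments of the uniform law on the sphere are $\mathbb Ea_i=1/N$, $\mathbb Ea_ib_i=2/(N(N+2))$ and $\mathbb Ea_i^2=3/(N(N+2))$. They give

$$\mathbb EZ_i\ge N^{-1/2}-2/N,\qquad\mathbb EZ_i^2\le3/N.$$

On $\{t_j\le1\}$, the last sum in (12) has conditional mean at least $(T-1)(N^{-1/2}-2/N)$ and conditional variance at most $3T/N$. It is therefore at least $\sqrt N-O_{\mathbb P}(1)$.

By (12), recovery then forces $\sqrt N\,t_j^2\le O_{\mathbb P}(1)$. But (11) shows that $\sqrt N\,t_j^2\to\infty$ in probability. ∎
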